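\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\va}{\boldsymbol{a}}

\title{A Short Proof of Super-Convergence of Deep Neural Networks for Korobov Functions in $L_p$ and Sobolev Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the super-convergence rates of Yang and Lu for ReLU approximation of Korobov functions in the $L_p$ and $H^1$ norms. By positive homogeneity, a network can multiply a bump function by a stored coefficient exactly, on the whole cube. No exceptional region arises, so neither median smoothing nor a partition of unity is needed. One network, smaller than the original ones, attains both rates with explicit constants. It vanishes on the boundary, and its Sobolev error bound holds in $W^{1,\infty}$.
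\end{abstract}

\section{Introduction}

A deep neural network (DNN) with ReLU activation, width $N$ and depth $L$ can store about $N^2L^2$ bits, although it has only about $N^2L$ parameters. The bits are recovered by bit extraction \cite{BMM,BHLM}, and the resulting gain in approximation rates is called \textit{super-convergence}. For isotropic smoothness the rates deteriorate as the dimension grows \cite{LSYZ}. Under mixed smoothness, the dimension enters only through logarithms and constants. We use the following spaces on $\Omega=[0,1]^d$.

\begin{definition}[Sobolev and Korobov spaces \cite{BG}]
With $\partial_j$ denoting the weak derivative in $x_j$, the spaces $H^1(\Omega)$ and $W^{1,\infty}(\Omega)$ carry the norms
\[
\|g\|_{H^1}^2=\|g\|_{L_2}^2+\sum_{j=1}^d\|\partial_jg\|_{L_2}^2,\qquad
\|g\|_{W^{1,\infty}}=\max\big\{\|g\|_{L_\infty},\|\partial_1g\|_{L_\infty},\dots,\|\partial_dg\|_{L_\infty}\big\}.
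\]
The Korobov space $X^{2,\infty}(\Omega)$ consists of the functions $f$ that vanish on $\partial\Omega$ and whose weak derivatives of order at most two in each variable are bounded. We put $|f|_{2,\infty}=\|\partial_1^2\cdots\partial_d^2f\|_{L_\infty}$. Such an $f$ lies in $W^{1,\infty}(\Omega)$, and we always take its Lipschitz representative.
\end{definition}

Montanelli and Du \cite{MD} approximated Korobov functions by networks that emulate sparse grids. Yang and Lu \cite{YL} added bit extraction and doubled the exponent. Their main result \cite[Theorems 2 and 4]{YL} says that, for $|f|_{2,\infty}\le1$, there are networks $\phi_1,\phi_2$ with
\begin{align}
\|f-\phi_1\|_{L_p}&\le C(NL)^{-4}(\log_2N\log_2L)^{d-1},\qquad 1\le p\le\infty,\label{YL1}\\
\|f-\phi_2\|_{H^1}&\le C(NL)^{-2}(\log_2N\log_2L)^{d-1},\label{YL2}
\end{align}
and with the sizes
\begin{equation}\label{YLsize}
\begin{array}{c|c|c}
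&\text{width}&\text{depth}\\ \hline
\phi_1&3^d\,64d(N+3)(\log_28N)^{d+1}&(33L+2)(\log_24L)^{d+1}+2d\\
\phi_2&2^{d+6}d(N+2)(\log_28N)^{d+1}&(47L+2)(\log_24L)^{d+1}.
\end{array}
\end{equation}
The constant in \eqref{YL1} is polynomial in $d$, and \eqref{YL2} also assumes $\|f\|_{W^{1,\infty}}\le1$. If $N$ or $L$ equals $1$, the vanishing logarithm in \eqref{YL1} and \eqref{YL2} is to be read as $1$.

Much of their proof deals with one obstacle. The network first finds the index of the grid cell containing $\vx$, then looks up a coefficient, and finally multiplies it by a basis function. The index is discontinuous in $\vx$, so the first step fails near the cell boundaries. In \cite{YL} this is repaired by medians of $3^d$ shifted networks for $L_\infty$, and by $2^d$ networks and an approximate partition of unity for $H^1$.

Li and Zhang \cite{LZ} extend the result to higher smoothness and other integrability. They use the step function and point fitting networks of \cite{LSYZ}, shrink the exceptional region for $L_p$ with $p<\infty$, and use a partition of unity for $W^{1,p}$. They also indicate an extension to $W^{1,\infty}$. Yang and Fan \cite{YF} treat general mixed Besov spaces in $L_p$ and improve the logarithmic factor of \cite{YL}, without specifying how the constants depend on $d$. For H\"older functions, Nagler \cite{Nagler} simplifies the standard components and reduces median smoothing to $\mathcal O(d)$ copies.

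We avoid the obstacle by never computing the index. Let $\va(\vx)$ be the index, let $\rho(\vx)\ge0$ be a bump on each cell that vanishes on the cell boundaries, and let $\Phi$ be a network storing the coefficients. The product $\rho\va$ is continuous, and we compute it exactly. If each bias $b$ of $\Phi$ is replaced by $b\rho$, the new network $\widehat\Phi$ satisfies
\[
\widehat\Phi(\rho\va,\rho)=\rho\,\Phi(\va).
\]
The right side is the desired product of bump and coefficient, at every point of $\Omega$. It remains only to estimate values and gradients inside each cell. This gives \eqref{YL1} and \eqref{YL2} together (Theorem \ref{main} and Corollary \ref{cor}). Everything used for these bounds is proved below, including the sparse grid estimates and the coefficient lookup.

Several ingredients have earlier sources. The sparse grid expansion is classical \cite{BG}. The product network is due to Yarotsky \cite{Yar} and was analyzed in $W^{1,\infty}$ in \cite{GKP}. Our lookup network is a variant of those in \cite{BHLM,LSYZ}. It stores numbers along an orbit of an expanding map, as in \cite{Pia}; tent maps are also used for decoding in \cite{VYS}. Making a network homogeneous by adding an input is a standard device in the study of exact representation \cite{HBDS}. In work on refinable functions, a vanishing hat function hides the jumps of binary digits \cite{DDD}, and the reflection folding and cone switching of \cite{BoGa} are related to our Proposition \ref{address}. The contribution here is to run the whole lookup in homogeneous form, with the bump as the extra input.

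Section \ref{prelim} contains the notation, the sparse grid expansion and two facts about networks. Section \ref{rates} proves the main theorem. For completeness, Section \ref{lower} derives the matching lower bounds from a known VC-dimension estimate.

\section{Preliminaries}\label{prelim}

\subsection{Notation for deep neural networks}\label{notation}

\textbf{1}. We write $\sN=\{0,1,\dots\}$, $\sN_+=\{1,2,\dots\}$ and $[m]=\{0,\dots,m-1\}$. For $\vk\in\sN^d$, let $|\vk|=k_1+\dots+k_d$.

\textbf{2}. Let $\sigma(y)=\max\{y,0\}$. A $\sigma$-NN of width $W$ and depth $D$ has at most $D$ hidden layers, each with at most $W$ neurons, followed by an affine output map. A neuron applies $\sigma$ to an affine function of the preceding layer. Depths add under composition. A number, such as an input or a running sum, can be \emph{carried} through a layer by two neurons, since $y=\sigma(y)-\sigma(-y)$.

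\textbf{3}. Given $N,L\in\sN_+$, we fix
\[
s=\lfloor\log_22N\rfloor,\quad t=\lfloor\log_22L\rfloor,\quad A=2^s,\quad B=2^t,\quad n=2s+2t,\quad h=2^{-n},\quad q=2t+2.
\]
Then $2\le2s\le A\le2N$ and $2\le2t\le B\le2L$. Also $h\le(NL)^{-2}$ and $n\le sq$.

\textbf{4}. Let $T(y)=1-|2y-1|$ be the tent map of $[0,1]$, and let $T^r$ be its $r$th iterate, with $T^0(y)=y$. By induction, $T^r$ maps every dyadic interval of length $2^{-r}$ affinely onto $[0,1]$. On each of these intervals, $T^{r+1}$ is therefore the hat function of height one.

\textbf{5}. A continuous function on $[0,1]$ that is affine on each $[i/A,(i+1)/A]$ is an affine function of the $A$ neurons $\sigma(y-i/A)$, $i\in[A]$. One layer of $A$ neurons thus evaluates any number of such functions at $y$. In particular it gives $T^0(y),\dots,T^s(y)$. Repeating this, $q$ layers of $A$ neurons produce all iterates up to $T^n(y)$, with $s$ new ones after each layer.

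\subsection{Korobov spaces}

A \emph{cell of level} $\vk\in\sN^d$ is a product of dyadic intervals of lengths $2^{-k_1},\dots,2^{-k_d}$. Put
\[
P_{\vk}(\vx)=\prod_{j=1}^dT^{k_j+1}(x_j),\qquad \omega_{\vk}=8^{-d}4^{-|\vk|}.
\]
The function $P_{\vk}$ vanishes on the boundary of every cell of level $\vk$. It satisfies $0\le P_{\vk}\le1$ and $|\partial_jP_{\vk}|\le2^{k_j+1}$.

\begin{lemma}\label{expansion}
Let $f\in X^{2,\infty}(\Omega)$ with $|f|_{2,\infty}\le1$. There are functions $c_{\vk}:\Omega\to[-1,1]$, constant in the interior of each cell of level $\vk$, such that $f=\sum_{\vk\in\sN^d}\omega_{\vk}c_{\vk}P_{\vk}$, with absolute convergence in $W^{1,\infty}(\Omega)$. For every $m\in\sN$ and every $j$,
\begin{equation}\label{tails}
\sum_{|\vk|\ge m}\omega_{\vk}\le6^{-d}\binom{m+d-1}{d-1}4^{-m},\qquad
\sum_{|\vk|\ge m}2^{k_j+1}\omega_{\vk}\le2\cdot4^{-d}\,2^{-m}.
\end{equation}
\end{lemma}

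\begin{proof}
Each $\vk$ with $|\vk|\ge m$ is the sum of an element of $\sN^d$ and one of the $\binom{m+d-1}{d-1}$ indices of size $m$. Since $\sum_{\vk}\omega_{\vk}=6^{-d}$, the first bound follows. For the second, let $\vk'$ be $\vk$ without its $j$th entry. Summing over $k_j\ge m-|\vk'|$ gives at most $4\cdot8^{-d}2^{-m}2^{-|\vk'|}$, and $\sum_{\vk'}2^{-|\vk'|}=2^{d-1}$.

Let $I_k$ be piecewise linear interpolation on $[0,1]$ with mesh $2^{-k}$. On a dyadic interval $J=[u,v]$ of length $2^{-k}$,
\begin{equation}\label{surplus}
(I_{k+1}-I_k)g=(\delta_Jg)\,T^{k+1},\qquad \delta_Jg:=g\Big(\frac{u+v}2\Big)-\frac{g(u)+g(v)}2.
\end{equation}
For smooth $g$ and any interval $J$, integration by parts gives $\delta_Jg=-\int_J\frac12\operatorname{dist}(y,\partial J)\,g''(y)\,dy$. The kernel has mass $|J|^2/8$. Applying this in each variable, we get
\[
|(\delta_{J_1}\otimes\dots\otimes\delta_{J_d})f|\le\prod_{j=1}^d\frac{|J_j|^2}8.
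\]
Indeed, this holds for boxes in the open cube by mollification, and then for all boxes in $\Omega$ by continuity. Hence $\bigotimes_j(I_{k_j+1}-I_{k_j})f=\omega_{\vk}c_{\vk}P_{\vk}$ with $c_{\vk}$ as stated. By \eqref{tails} with $m=0$, the series of these Lipschitz functions converges absolutely in $W^{1,\infty}$. Since $f$ vanishes on $\partial\Omega$, applying $I_0$ in any variable gives zero. The sum over $\vk\in[m]^d$ therefore telescopes to $I_m^{\otimes d}f$, which tends uniformly to $f$.
\end{proof}

\subsection{Propositions on ReLU neural networks}

The first proposition stores a table indexed by $\mathcal A=[A]\times[AB]\times[B]$, a set of $2^n$ elements.

\begin{proposition}\label{table}
For every $\xi:\mathcal A\to[0,1]$ there is a $\sigma$-NN $\Phi:\sR^3\to\sR$ of width $7A$ and depth $B(2q+3)$ such that $\Phi(\va)\in[0,1]$ and $|\Phi(\va)-\xi(\va)|\le h^2$ for all $\va\in\mathcal A$.
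\end{proposition}

\begin{proof}
The map $U=T^{2n}$ sends each dyadic interval of length $h^2$ onto $[0,1]$. So every point of $[0,1]$ has a preimage within $h^2$ of any prescribed point of $[0,1]$. Fix $(i,j)\in[A]\times[AB]$. Starting from $\xi(i,j,B-1)$ and taking preimages $B-1$ times, we find $w_{ij}\in[0,1]$ with
\[
|U^r(w_{ij})-\xi(i,j,r)|\le h^2\qquad\text{for all }r\in[B].
\]
For each $j$, choose a function $g_j$ as in item \textbf{5} with $g_j(i/A)=w_{ij}$ for all $i\in[A]$.

For $y\in[0,1]$ and $z\in\sZ$, the expression $H(y,z)=\sigma(z+y)-2\sigma(z)+\sigma(z-y)$ equals $y$ if $z=0$, and equals $0$ otherwise. On input $\va=(a_1,a_2,a_3)\in\mathcal A$, the network computes
\[
w=\sum_{j\in[AB]}H\big(g_j(a_1/A),\,a_2-j\big),\qquad
\Phi(\va)=\sum_{r\in[B]}H\big(U^r(w),\,a_3-r\big).
\]
Thus $w=w_{a_1a_2}$ and $\Phi(\va)=U^{a_3}(w)$, which has the required properties.

The first sum takes $B$ rounds of two layers. In each round, $A$ neurons evaluate $A$ of the functions $g_j$, and then $3A$ neurons apply $H$. The second sum takes $B$ rounds of $2q+1$ layers, one for $H$ and $2q$ for $U$. At most four numbers are carried at a time, so the width is at most $3A+8\le7A$.
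\end{proof}

The second proposition multiplies the output of a network by a nonnegative number, provided that the input has already been multiplied by it.

\begin{proposition}\label{homog}
For every $\sigma$-NN $\Phi$ of width $W$ and depth $D$ there is a $\sigma$-NN $\widehat\Phi$ of width $W+1$ and depth $D$ such that $\widehat\Phi(\rho\va,\rho)=\rho\,\Phi(\va)$ for all inputs $\va$ and all $\rho\ge0$.
\end{proposition}

\begin{proof}
Add to each hidden layer one neuron holding $\rho=\sigma(\rho)$. Replace every bias $b$, including that of the output, by $b\rho$. Since $\sigma(\rho y)=\rho\,\sigma(y)$, induction over the layers shows that the value of every original neuron, and of the output, is multiplied by $\rho$.
\end{proof}

\section{Super-Convergence Rates in the $L_p$ and $H^1$ Norms}\label{rates}

We obtain both rates from the following theorem.

\begin{theorem}\label{main}
Let $f\in X^{2,\infty}(\Omega)$ with $|f|_{2,\infty}\le1$, and let $N,L\in\sN_+$. There is a $\sigma$-NN $\phi$ of width $34dN(\log_28N)^d$ and depth $22L(\log_24L)^{d+1}$ such that $\phi=0$ on $\partial\Omega$ and
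\[
\|f-\phi\|_{L_\infty(\Omega)}\le\frac1{N^4L^4}\Big(\frac{\log_2(8NL)}6\Big)^{d-1},\qquad
\|f-\phi\|_{W^{1,\infty}(\Omega)}\le\frac1{N^2L^2}.
\]
\end{theorem}

We prepare the proof by treating one level $\vk$ with $|\vk|<n$. The first step replaces $P_{\vk}$ by a network that lies below each of its factors.

\begin{proposition}\label{bump}
There is a function $\rho$ on $\Omega$ such that $\vx\mapsto(\vx,\rho(\vx))$ is computed by a $\sigma$-NN of width $4dA$ and depth $d(q+1)$, and for every $j$,
\begin{gather}
0\le\rho(\vx)\le T^{k_j+1}(x_j)\qquad(\vx\in\Omega),\label{below}\\
\|\rho-P_{\vk}\|_{L_\infty}\le(d-1)h^2,\qquad\|\partial_j(\rho-P_{\vk})\|_{L_\infty}\le(d-1)h\,2^{k_j+1}.\label{close}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{surplus}, the piecewise linear interpolant of $y^2$ on $[0,1]$ with mesh $h$ is
\[
S(y)=y-\sum_{r=1}^n4^{-r}T^r(y).
\]
It satisfies $0\le S(y)-y^2\le h^2$, and $S(|y|)$ has slope $h(2\lfloor y/h\rfloor+1)$ on $[-1,1]$. For $u,v\in[0,1]$ put
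\[
\mu(u,v)=S\Big(\frac{u+v}2\Big)-S\Big(\frac{|u-v|}2\Big),\qquad E(u,v)=\mu(u,v)-uv.
\]
Then $\mu$ is symmetric, $\mu(0,v)=0$ and $|E|\le h^2$. For fixed $v$ and all but finitely many $u$,
\[
\partial_u\mu=h\Big(\Big\lfloor\frac{u+v}{2h}\Big\rfloor-\Big\lfloor\frac{u-v}{2h}\Big\rfloor\Big)\in\big\{h\lfloor v/h\rfloor,\ h\lceil v/h\rceil\big\}\subset[0,1].
\]
Hence $0\le\mu(u,v)\le\min\{u,v\}$. In each variable, $\mu$ is $1$-Lipschitz and $E$ is $h$-Lipschitz.

On $[0,1]^d$ define $\pi_1=u_1$ and $\pi_i=\mu(\pi_{i-1},u_i)$. Each $\pi_i$ is $1$-Lipschitz in each variable and lies between $0$ and $\min\{u_1,\dots,u_i\}$. The errors $e_i=\pi_i-u_1\cdots u_i$ satisfy
\[
e_1=0,\qquad e_i=E(\pi_{i-1},u_i)+u_ie_{i-1}.
\]
By induction, $|e_i|\le(i-1)h^2$ and $e_i$ is $(i-1)h$-Lipschitz in each variable. Let $\rho(\vx)$ be $\pi_d$ evaluated at $u_j=T^{k_j+1}(x_j)$. This gives \eqref{below} and \eqref{close}.

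Since $k_j+1\le n$, the $u_j$ take $q$ layers of $dA$ neurons. Each of the $d-1$ applications of $\mu$ takes one layer for $|u-v|$ and $q$ layers for the two values of $S$. These layers have at most $2A$ neurons besides at most $d$ carried numbers. With $\vx$ carried as well, the width is at most $4dA$.
\end{proof}

Next we label the cells of level $\vk$ by elements of $\mathcal A$, using the Gray code.

\begin{definition}
For $y\in[0,1]$, let $\beta_r(y)=1$ if $T^r(y)>\frac12$, and $\beta_r(y)=0$ otherwise. For $\vx\in\Omega$, list the $|\vk|$ digits $\beta_r(x_j)$, $1\le j\le d$, $0\le r<k_j$, in a fixed order. Pad the list with zeros to length $n$, and cut it into blocks of lengths $s$, $s+t$ and $t$. Read as binary integers, the blocks form the \emph{address} $\va(\vx)\in\mathcal A$.
\end{definition}

On a dyadic interval of length $2^{-r}$, the digit $\beta_r$ is $0$ on one open half and $1$ on the other. So $\va$ is constant in the interior of each cell. Different cells have different addresses, because two distinct dyadic intervals of equal length lie in opposite halves of the smallest dyadic interval containing both.

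Although $\va$ jumps between cells, a network computes $\rho\va$ without error.

\begin{proposition}\label{address}
There is a $\sigma$-NN of width $6dA$ and depth $q+1$ that maps $(\vx,\rho(\vx))$ to $(\rho(\vx)\va(\vx),\rho(\vx))$ for every $\vx\in\Omega$.
\end{proposition}

\begin{proof}
Fix $j$ and $r<k_j$, and put $z=2^n\big(T^r(x_j)-\frac12\big)$. Since $2\le k_j+1-r\le n$, the map $T^{k_j+1-r}$ vanishes at $\frac12$ and is $2^n$-Lipschitz. Together with \eqref{below}, this gives
\[
0\le\rho(\vx)\le T^{k_j+1-r}\big(T^r(x_j)\big)\le|z|.
\]
So either $z\le0$, or $z>0$ and $z\ge\rho(\vx)$. In both cases,
\begin{equation}\label{gate}
\rho(\vx)\,\beta_r(x_j)=\sigma(z)-\sigma\big(z-\rho(\vx)\big).
\end{equation}
The three entries of $\rho\va$ are fixed linear combinations of the quantities \eqref{gate}.

Generate the iterates $T^r(x_j)$ with $q$ layers of $dA$ neurons, taking $s$ iterates of each coordinate from each layer. Apply \eqref{gate} to them in the following layer. Carry $\rho$ and three running sums. The width is at most $dA+2ds+8\le6dA$.
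\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Expand $f$ as in Lemma \ref{expansion}, and fix $\vk$ with $|\vk|<n$. At the address of each cell, let $\xi$ be the value of $(1+c_{\vk})/2$ in that cell. Set $\xi=0$ at unused addresses, and take $\Phi$ from Proposition \ref{table}. Compose the networks of Propositions \ref{bump} and \ref{address} with the network that Proposition \ref{homog} gives for $2\Phi-1$. The result is
\[
\vx\ \longmapsto\ (\vx,\rho)\ \longmapsto\ (\rho\va,\rho)\ \longmapsto\ \psi_{\vk}:=\tilde c\,\rho,\qquad\text{where }\tilde c=2\Phi(\va)-1.
\]
Its width is at most $8dA$. Since $1\le t\le L$ and $B\le2L$, its depth is at most
\[
(d+1)(2t+3)+B(4t+7)\le5L(d+1)+22Lt\le22L(t+d+1).
\]

Inside each cell, $c_{\vk}$ and $\tilde c$ are constants in $[-1,1]$ that differ by at most $2h^2\le h$, and
\[
c_{\vk}P_{\vk}-\psi_{\vk}=(c_{\vk}-\tilde c)P_{\vk}+\tilde c\,(P_{\vk}-\rho).
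\]
The left side is Lipschitz on $\Omega$, and the cell boundaries have measure zero. Hence \eqref{close} yields
\begin{equation}\label{level}
\|c_{\vk}P_{\vk}-\psi_{\vk}\|_{L_\infty}\le(d+1)h^2,\qquad
\|\partial_j(c_{\vk}P_{\vk}-\psi_{\vk})\|_{L_\infty}\le dh\,2^{k_j+1}.
\end{equation}

Now define $\phi=\sum_{|\vk|<n}\omega_{\vk}\psi_{\vk}$. It vanishes on $\partial\Omega$ by \eqref{below}. Put $\lambda=1+n/2=s+t+1$. Then $3\le\lambda\le\log_2(8NL)$, and
\begin{equation}\label{binom}
\binom{n+r}r=\prod_{i=1}^r\Big(1+\frac ni\Big)\le2\lambda^r\qquad(r\in\sN).
\end{equation}
For the retained levels we use \eqref{level} and \eqref{tails} with $m=0$. For the others we use \eqref{tails} with $m=n$. Since $d+1\le2\lambda^{d-1}$, we obtain
\begin{align*}
\|f-\phi\|_{L_\infty}&\le6^{-d}\big(d+1+2\lambda^{d-1}\big)h^2\le(\lambda/6)^{d-1}h^2,\\
\|\partial_j(f-\phi)\|_{L_\infty}&\le2\cdot4^{-d}(d+1)h\le h.
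\end{align*}
Integrating the second bound from the boundary also gives $\|f-\phi\|_{L_\infty}\le h$. As $h\le(NL)^{-2}$, both error estimates follow.

It remains to arrange the sum as one network. By \eqref{binom}, it has at most $\binom{n+d}d\le2\lambda^d\le2(s+2)^dt^d$ terms. Divide them into $t^d$ groups of at most $2(s+2)^d$ terms. Run the networks within a group in parallel and the groups one after another, carrying $\vx$ and the running sum. The width is at most
\[
16dA(s+2)^d+2d+2\le34dN(\log_28N)^d,
\]
and the depth is at most
\[
22L(t+d+1)\,t^d\le22L(t+1)^{d+1}\le22L(\log_24L)^{d+1}.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorems 2 and 4]{YL}}]\label{cor}
The network $\phi$ of Theorem \ref{main} fits both rows of \eqref{YLsize}. It satisfies \eqref{YL1} with $C=1$ for all $1\le p\le\infty$, and \eqref{YL2} with $C=\sqrt{d+1}$.
\end{corollary}

\begin{proof}
The comparison of sizes is immediate. With $u=\max\{1,\log_2N\}$ and $v=\max\{1,\log_2L\}$, we have $\log_2(8NL)\le3+u+v\le5uv$. Finally, $\|g\|_{L_p}\le\|g\|_{L_\infty}$ and $\|g\|_{H^1}\le\sqrt{d+1}\,\|g\|_{W^{1,\infty}}$ on $\Omega$.
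\end{proof}

\section{Near Optimality of the Rates}\label{lower}

Yang and Lu complement their upper bounds by showing that the exponents $4$ and $2$ cannot be increased \cite[Theorems 3 and 5]{YL}. Both statements follow from the usual count of sign patterns (see, e.g., \cite{Siegel}), applied to increments. This avoids a separate VC-dimension bound for derivatives of networks.

We use two published facts, in this section only. First, the signs of the functions computed by a ReLU architecture with $P$ parameters and $D$ layers form a class of VC-dimension $\mathcal O(PD\log P)$ \cite{BHLM}. Second, a class of VC-dimension at most $V$ realizes at most $(eK/V)^V$ patterns on $K\ge V$ points (Sauer's lemma \cite{AB}). Here zero is given the sign $-1$.

\begin{theorem}\label{opt}
Let $W,D\ge2$ and $M=W^2D^2\log_2(WD)$. There is an $f\in X^{2,\infty}(\Omega)$ with $|f|_{2,\infty}\le1$ such that every $\sigma$-NN $\phi$ of width $W$ and depth $D$ satisfies
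\[
\|f-\phi\|_{L_\infty(\Omega)}\ge cM^{-2},\qquad\|f-\phi\|_{H^1(\Omega)}\ge cM^{-1},
\]
where $c>0$ depends only on $d$.
\end{theorem}

\begin{proof}
Let the positive integer $V=\mathcal O(M)$ bound the VC-dimension of univariate $\sigma$-NNs of width $2W$ and depth $D$, and put $K=40V$. For $i\in[K]$ and $\vx'\in[\frac14,\frac34]^{d-1}$, write
\[
\Delta_ig(\vx')=g\Big(\frac iK+\frac1{2K},\vx'\Big)-g\Big(\frac iK,\vx'\Big).
\]
The numbers $\Delta_i\phi(\vx')$ are the values of one such univariate network at the points $i/K$. As $\phi$ and $\vx'$ vary, their signs therefore form at most $(40e)^V$ patterns. By Hoeffding's inequality, at most $2^Ke^{-K/8}=2^Ke^{-5V}$ sign vectors lie within Hamming distance $K/4$ of a given pattern. Since $40e<e^5$, some $\varepsilon\in\{\pm1\}^K$ differs from every pattern in more than $K/4$ places.

Let $\theta(y)=\sin^2(\pi y)/(2\pi^2)$, so that $|\theta''|\le1$ and $\theta=\theta'=0$ on $\sZ$. Define
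\[
f(\vx)=\varepsilon_iK^{-2}\theta(Kx_1)\prod_{j=2}^d\theta(x_j)\qquad\text{for }x_1\in\Big[\frac iK,\frac{i+1}K\Big].
\]
Then $f\in X^{2,\infty}(\Omega)$, $|f|_{2,\infty}\le1$, and $\varepsilon_i\Delta_if(\vx')\ge\gamma K^{-2}$ with $\gamma=(4\pi^2)^{-d}$. So for every $\phi$ and $\vx'$, more than $K/4$ indices satisfy $|\Delta_i(f-\phi)(\vx')|\ge\gamma K^{-2}$. One such index gives $\|f-\phi\|_{L_\infty}\ge\gamma K^{-2}/2$. Summing over all of them gives
\[
\int_0^1|\partial_1(f-\phi)(x_1,\vx')|\,dx_1\ge\frac\gamma{4K}.
\]
Integrating over $\vx'$ and using $\|\cdot\|_{L_2}\ge\|\cdot\|_{L_1}$ proves the second bound.
\end{proof}

For $W=\mathcal O(N(\log N)^{d+1})$ and $D=\mathcal O(L(\log L)^{d+1})$ we have $M\le(NL)^{2+o(1)}$. Theorem \ref{opt} thus rules out the rates $(NL)^{-4-\eta}$ in $L_\infty$ and $(NL)^{-2-\eta}$ in $H^1$ for every $\eta>0$.

\section{Conclusion}

The $L_p$ and $H^1$ super-convergence theorems of \cite{YL} follow from a single construction. Its two essential steps are the identity \eqref{gate}, which gives the address of a cell multiplied by the bump, and Proposition \ref{homog}, which passes that factor through the coefficient lookup. Both are exact on the closed cube, so no second argument is needed near the cell boundaries. This also removes the prefactors $3^d$ and $2^d$ from the width, although the logarithmic factors in the width and depth still grow exponentially with $d$.

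We have not optimized the powers of these logarithms. The table stores every coefficient to the same relative accuracy, and every level receives a network of the same size. Finding the sharp powers would require a finer allocation and a finer lower bound.

\end{document}
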